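# Exponentially Fast Margin Maximization with a Cyclical Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** On separable data, gradient descent converges in direction to the maximum-margin classifier, but slowly. The best known choice of learning rate gives a margin error of order $1/t$, and momentum gives $1/t^2$. An exponential rate has been obtained by rescaling the iterates, under a non-degeneracy assumption. We prove that neither the rescaling nor the assumption is needed. Gradient descent with a parameter-free learning rate, which interrupts runs of short steps with a single very long step, converges to the maximum-margin direction at rate $e^{-ct}$ on every separable dataset. This holds for the exponential, logistic and multiclass cross-entropy losses. On non-degenerate data a schedule fixed in advance suffices, whereas no fixed monotone schedule beats $1/t$. For homogeneous networks, we prove a local rate $e^{-c\sqrt t}$ near regular maximizers of the margin.

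**Index Terms.** Implicit bias, margin maximization, gradient methods, learning rate schedules.

## I. Introduction

Let $z_1,\dots,z_n\in\mathbb R^d$ be signed training examples with $\|z_i\|\le1$. Define
$$\operatorname{mar}(w)=\min_i\frac{\langle z_i,w\rangle}{\|w\|},\qquad \gamma=\max_{w\neq0}\operatorname{mar}(w).$$
We assume $\gamma>0$ and denote the unit-norm maximizer by $u$. The classifier is trained on one of the losses
$$\mathcal L(w)=\sum_ie^{-\langle z_i,w\rangle}\qquad\text{or}\qquad \mathcal L(w)=\sum_j\log\Big(1+\sum_{i\in I_j}e^{-\langle z_i,w\rangle}\Big),\tag{1}$$
where the sets $I_j$ partition $\{1,\dots,n\}$. Singletons give logistic regression. Multiclass cross-entropy is obtained when $I_j$ indexes the vectors $(e_{y_j}-e_k)\otimes x_j$, $k\ne y_j$.

In all cases $-\nabla\mathcal L(w)=\sum_i\omega_iz_i$, where $\omega_i>0$ is minus the derivative of the loss with respect to $\langle z_i,w\rangle$. We write gradient descent in normalized form:
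$$w_{t+1}=w_t+\eta_tg_t,\qquad g_t=g(w_t),\qquad g(w)=-\frac{\nabla\mathcal L(w)}{\sum_i\omega_i(w)}.\tag{2}$$
For the exponential loss, the denominator is $\mathcal L(w)$. How fast can a choice of the positive scalars $\eta_t$ drive $\gamma-\operatorname{mar}(w_t)$ to zero?

Without normalization, a constant learning rate gives $O(1/\log t)$ [1]. Normalization improves this to $O(\log t/\sqrt t)$ [2] and to $O(1/t)$ [3], which is the best published rate we know for gradient descent. Momentum gives $\tilde O(1/t^2)$ [4], [5]. Wang, Min and Wu [6] show that $1/t$ is tight for constant $\eta_t$. They obtain an exponential rate by adding rescaling and projection steps, assuming non-degenerate support vectors that span the data. Dedicated solvers for the dual problem also converge linearly [7]. A recent line of work shows that large steps reduce the *loss* very quickly [8]–[11], but this does not control the direction, since the loss tends to zero along every separating ray. Whether gradient descent itself can maximize the margin exponentially fast has, to our knowledge, remained open.

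To see the obstacle, write $w=au+v$ with $v\perp u$. The directional error is about $\|v\|/a$. Typically $v$ has a nonzero limit, so $a$, and hence $\sum_s\eta_s$, must grow exponentially. Yet the curvature of $\log\mathcal L$ orthogonal to $u$ is of constant order, so only bounded $\eta_t$ are stable.

We therefore alternate one unstable step with many stable ones. Such alternation has been analyzed for strongly convex problems with clustered Hessian spectra [12], [13] and under fourth-order growth [14]. In our setting, the short steps make the gradient exponentially close to parallel with $u$. An exponentially long step then increases $a$ while changing $v$ very little.

**Definition 1.** Let $R_t=3+\sum_{s<t}\eta_s$, $\Lambda_t=\log R_t$ and $\theta_t=\Lambda_t^{-1/4}$. For $t\ge2$ let
$$\kappa_t=\|g_{t-1}-g_{t-2}\|+R_t^{-4}.$$
Step $t$ is *long* if $t\geq2$, the two previous steps were short, $w_t\ne0$, and
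$$\text{(A)}\quad\Big\|\frac{g_t}{\|g_t\|}-\frac{w_t}{\|w_t\|}\Big\|\le\theta_t,\qquad\qquad\text{(B)}\quad\|g_t-2g_{t-1}+g_{t-2}\|\le\theta_t\kappa_t.$$
Otherwise it is *short*. A short step uses $\eta_t=1$, and a long step uses $\eta_t=\Lambda_t/\sqrt{\kappa_t}$.

**Theorem 1 (Every separable dataset).** Fix a separable dataset, a loss in (1) and any $w_0$. Run (2) with the learning rate of Definition 1. There are $c>0$ and $t_0$ such that, for all $t\ge t_0$,
$$\gamma-\operatorname{mar}(w_t)\le\Big\|\frac{w_t}{\|w_t\|}-u\Big\|\le e^{-ct}.$$

**Interpretation.** Accuracy $\varepsilon$ takes $O(\log(1/\varepsilon))$ gradient evaluations, and the bound holds at every later iterate, including those right after a long step. The rule uses no line search and no knowledge of $\gamma$ or of the support vectors. As in [1], [6], the constants depend on the dataset, and $t_0$ can be large. The bounds of [3]–[5] depend only on $n$ and $\gamma$, so they can be stronger at low accuracy.

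**Degenerate support vectors.** Let $S=\{i:\langle z_i,u\rangle=\gamma\}$. By duality, $\gamma u$ is a convex combination of $\{z_i\}_{i\in S}$. Call the dataset *non-degenerate* if all coefficients can be taken positive. This holds for almost every separable binary dataset [1], but ties in discrete or symmetric data can violate it.

The degenerate case is the main difficulty in Theorem 1. The weight that the gradient puts on support vectors with zero coefficient decays only polynomially under short steps. The square root in Definition 1 is chosen for these points. It ensures that a long step either squares $R_t$ or acts on them as a perceptron update of length comparable to $\Lambda_t$. A mistake bound in the style of Novikoff [15] then limits the number of such updates.

Without degeneracy no feedback is needed, but non-monotonicity still is.

**Theorem 2 (Fixed schedules).**

(a) Fix a non-degenerate dataset, a loss in (1) and $w_0$. Set $\eta_t=e^{t/K}$ for $t\in\{K,2K,4K,\dots\}$ and $\eta_t=1$ otherwise. For every sufficiently large integer $K$ and all $t>K$,
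$$\big\|w_t/\|w_t\|-u\big\|\le Ce^{-t/(2K)}.$$

(b) Let $(\eta_t)$ be any fixed positive monotone sequence with $\sum_t\eta_t=\infty$. Use the exponential loss, $w_0=0$, and the non-degenerate data $z_1=z_2=(\frac12,r)$, $z_3=(\frac12,-r)$. For all but countably many $r\in(0,\frac12)$,
$$\limsup_{t\to\infty}\ t\,(\gamma-\operatorname{mar}(w_t))>0.$$

## II. Extension to Homogeneous Networks

Now replace $\langle z_i,w\rangle$ in (1) by functions $f_i(w)$ that are positively homogeneous of degree $\nu\ge1$. Set $\operatorname{mar}(w)=\min_if_i(w)/\|w\|^\nu$. Under mild conditions, gradient flow with small initial loss converges in direction to a KKT point of this margin [16], [17]. We accelerate the final approach when the limit is of the following kind.

**Definition 2 (Regular maximizer).** Let the unit vector $u$ be a local maximizer of the margin, with value $\gamma>0$ and active set $S=\{i:f_i(u)=\gamma\}$. It is *regular* if all $f_i$ are $C^3$ near $u$ and the following hold.

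1. The vectors $\{\nabla f_i(u)\}_{i\in S}$ are linearly independent, and $u$ is a combination of them with positive coefficients.
2. Let $\mathcal M$ be the manifold of unit vectors near $u$ at which the $f_i$, $i\in S$, share a common value $F$. For some $\mu>0$, $\|\operatorname{grad}_{\mathcal M}F\|^2\ge\mu(\gamma-F)$ near $u$.

The second condition follows from the usual second-order sufficient condition. It also allows non-isolated maximizers, such as those caused by parameter symmetries.

A *step of relative size* $\alpha$ is the gradient step $w\leftarrow w-\alpha\|w\|\nabla\mathcal L(w)/\|\nabla\mathcal L(w)\|$.

**Theorem 3 (Homogeneous networks).** Let $u$ be a regular maximizer. Fix a sufficiently large integer $K$, and then a sufficiently small $\varepsilon_0>0$. Put $\varepsilon_k=\varepsilon_0(1-K^{-2})^k$. In cycle $k=0,1,\dots$, let $\beta_k$ be the initial value of $\|w\|^\nu$, and take:

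1. $K$ steps of each relative size $\varepsilon_k^{3/2}2^{-j}$, for $j=0,1,\dots$, as long as this size is at least $1/\beta_k$;
2. $\lceil K^2\log(1/\varepsilon_k)\rceil$ steps of relative size $1/(K\beta_k)$;
3. one step of relative size $1/K$.

Suppose $\|w_0/\|w_0\|-u\|\le\varepsilon_0^3$ and $\|w_0\|^\nu\ge\varepsilon_0^{-3}$. Then there are $c,C>0$ and a unit vector $u'$ with margin $\gamma$ such that, for all $t$,
$$\big\|w_t/\|w_t\|-u'\big\|+|\gamma-\operatorname{mar}(w_t)|\le Ce^{-c\sqrt t}.$$

**Interpretation.** Any training run whose norm diverges and whose direction tends to $u$ eventually meets the initial condition. From there, $O(\log^2(1/\varepsilon))$ steps give accuracy $\varepsilon$. The new feature is that the long step must also make progress along the curved manifold $\mathcal M$, and it leaves $\mathcal M$ in doing so. Phase 1 returns to it using geometrically decaying steps, as in Goffin's subgradient method [18].

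## III. Proofs

Throughout, $c,C>0$ are constants that may change from line to line. In Sections III-A to III-C they depend only on the dataset, the loss and $w_0$. We write $A\asymp B$ for $cB\le A\le CB$.

### A. Preliminaries

Write $w=au+v$ with $v\perp u$, and put $p_i=z_i-\gamma u$ for $i\in S$. Then $p_i\perp u$, $\|p_i\|^2\le1-\gamma^2$ and $0\in\operatorname{conv}\{p_i\}$. For $x\perp u$ define
$$\phi(x)=\log\sum_{i\in S}e^{-\langle p_i,x\rangle},\qquad q_i(x)=e^{-\langle p_i,x\rangle-\phi(x)},\qquad G(x)=-\nabla\phi(x)=\sum_{i\in S}q_i(x)p_i.$$
The Hessian of $\phi$ is the covariance of $p_i$ under $q$, so $0\preceq\nabla^2\phi\preceq(1-\gamma^2)I$. Also, $g(w)$ is a convex combination of the $z_i$, so $\|g\|\le1$ and $\langle g,u\rangle\ge\gamma$.

**Lemma 1.**

(a) If $a\ge0$, then $\langle g(w),w\rangle\le\gamma a+C$ and $\langle g(w),v\rangle\le C$.

(b) There is $\delta_0>0$ such that $\|v\|\le\delta_0a$ implies $\|g(w)-\gamma u-G(v)\|\le Ce^{-ca}$.

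*Proof.* (a) Some $j$ has $\langle z_j,w\rangle\le\gamma a$. For either loss, this gives $\omega_j\ge1/(e^{\gamma a}+n)\ge e^{-\gamma a}/(n+1)$. Let $\pi_i=\omega_i/\sum_k\omega_k$. Since $\omega_i\le e^{-\langle z_i,w\rangle}$,
$$\langle z_i,w\rangle\le\gamma a+\log(n+1)+\log(1/\pi_i).$$
Average over $\pi$, whose entropy is at most $\log n$, to get the first claim. Subtract $a\langle g,u\rangle\ge\gamma a$ to get the second.

(b) For small $\delta_0$, all $\langle z_i,w\rangle\ge\gamma a/2$, so $\omega_i=e^{-\langle z_i,w\rangle}(1+O(e^{-ca}))$. Moreover, $\langle z_i-z_j,w\rangle\ge ca$ for $i\notin S$ and $j\in S$. Thus $\pi$ is within $Ce^{-ca}$ of $q(v)$, extended by zero. ∎

By part (a), whenever $a_t\ge0$,
$$\|v_{t+1}\|^2\le\|v_t\|^2+C\eta_t+\|v_{t+1}-v_t\|^2.\tag{3}$$

We next split the support vectors, as is done for degenerate or non-separable data in [1], [19]. Tucker's theorem [20] gives a vector $\xi\perp u$ and numbers $\bar q_i\ge0$ such that
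$$\sum_{i\in S}\bar q_ip_i=0,\qquad\langle p_i,\xi\rangle\ge0,\qquad\bar q_i+\langle p_i,\xi\rangle>0\quad(i\in S).$$
Let $S_0=\{i:\bar q_i>0\}$ and $S_1=S\setminus S_0$. Then $\langle p_i,\xi\rangle=0$ on $S_0$, and after scaling $\xi$ we have $\langle p_i,\xi\rangle\ge1$ on $S_1$. The set $S_0$ is nonempty because $0\in\operatorname{conv}\{p_i\}$. For non-degenerate data, $S_1$ is empty.

Let $P$ be the orthogonal projector onto $V_0=\operatorname{span}\{p_i:i\in S_0\}$, and define
$$\phi_0(x)=\log\sum_{i\in S_0}e^{-\langle p_i,x\rangle},\qquad h(x)=\sum_{i\in S_1}e^{-\langle p_i,x\rangle-\phi_0(x)},\qquad m(x)=\sum_{i\in S_1}q_i(x).$$
Then $\phi_0(x)=\phi_0(Px)$, $\psi:=\phi-\phi_0=\log(1+h)$ and $m=h/(1+h)$. The exponents in $h$ have bounded derivatives of orders one to three, so the corresponding derivatives of $h$ are $O(h)$. Together with the properties of $\xi$ and $P$, this gives
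$$\|\nabla^k\psi\|\le Cm\quad(k=1,2,3),\qquad m\le\langle G,\xi\rangle\le C\|G\|,\qquad\|(I-P)G\|\le m.\tag{4}$$

For nonzero $x\in V_0$, the numbers $\langle p_i,x\rangle$, $i\in S_0$, are not all zero and have zero $\bar q$-weighted sum. They therefore take both signs. By compactness, $\phi_0(x)\ge c\|Px\|$, and $\nabla^2\phi_0\succeq cP$ on any set where $\|Px\|$ is bounded. Let $v^*$ be the minimizer of $\phi_0$ in $V_0$, and put $E(x)=\phi(x)-\phi_0(v^*)\ge0$.

**Lemma 2.** If $\|G(x)\|$ is below a sufficiently small constant, then $\|Px\|\le C$ and $E(x)\le C\|G(x)\|$. For every $x$,
$$c\min\{E(x),1\}\le\|G(x)\|\le\sqrt{2E(x)}.\tag{5}$$

*Proof.* By (4), $\|\nabla\phi_0\|\le C\|G\|$. Convexity gives
$$c\|Px\|-\log n\le\phi_0(x)-\phi_0(0)\le C\|G(x)\|\,\|Px\|,$$
which bounds $\|Px\|$ when $\|G\|$ is small. In that case $m\le1/2$, and
$$E\le\|\nabla\phi_0\|\,\|Px-v^*\|+2m\le C\|G\|.$$
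This proves the left side of (5). The right side holds because $E$ is nonnegative and $1$-smooth. ∎

The next lemma shows what three consecutive gradients reveal about the unobserved quantities $G$ and $m$.

**Lemma 3.** Let $x_j=x_{j-1}+G(x_{j-1})$ for $j=1,2$. Write $G_j=G(x_j)$, $\Delta_j=G_j-G_{j-1}$, $N=\|G_2\|$ and $m=m(x_2)$. There is a constant $\lambda\in(0,1)$ with the following property. If $N$ is sufficiently small, then for some symmetric $A$ with $\lambda P\preceq A\preceq P$,
$$N^2\le C\|\Delta_1\|,\qquad\|(I-P)\Delta_1\|\le C(m^2+N\|\Delta_1\|),\qquad\|\Delta_2-\Delta_1+A\Delta_1\|\le CN\|\Delta_1\|.$$

*Proof.* Let $H_j$ be the average of $\nabla^2\phi$ on $[x_{j-1},x_j]$. Then $\Delta_j=-H_jG_{j-1}$, so $\gamma^2\|G_{j-1}\|\le\|G_j\|\le\|G_{j-1}\|$. Hence $\|G_j\|\asymp N$ for all $j$, and we may assume $N>0$.

On the two segments, $\|G\|\le CN$ and each $q_i$ varies by at most a constant factor. Let $A$ be the average of $\nabla^2\phi_0$ on the first segment. Lemma 2 gives $\lambda P\preceq A\preceq P$, and (4) gives $\|H_1-A\|\le Cm\le CN$. With $\rho=\|PG_0\|$, it follows that
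$$\|\Delta_1\|\ge\lambda\rho-CN^2.\tag{6}$$

Fix a small constant $\zeta>0$. If $\rho\ge\zeta\|G_0\|$, then (6) proves the first claim for small $N$.

Otherwise, evaluate the weights at $x_0$. The vector $\sum_{S_0}q_ip_i$ lies in $V_0$ and has norm at most $\|G_0\|+m(x_0)\le C\|G_0\|$. For $\zeta$ small enough,
$$\sum_{i\in S_1}q_i\langle p_i,G_0\rangle\ge\|G_0\|^2-C\|G_0\|\rho\ge\tfrac12\|G_0\|^2.$$
By Cauchy–Schwarz, $\sum_{S_1}q_i\langle p_i,G_0\rangle^2\ge\|G_0\|^4/(4m(x_0))\ge cN^3$. Therefore
$$G_0^\top\nabla^2\phi(x_0)G_0=\sum_{i\in S}q_i\langle p_i,G_0\rangle^2-\|G_0\|^4\ge cN^3.$$
The formula $\nabla^2\phi=\frac12\sum_{i,k}q_iq_k(p_i-p_k)(p_i-p_k)^\top$ shows that $H_1\succeq c\nabla^2\phi(x_0)$. Thus $\|\Delta_1\|\|G_0\|\ge G_0^\top H_1G_0\ge cN^3$, which proves the first claim in this case too.

The first claim and (6) give $\rho\le C\|\Delta_1\|$. The second claim follows from
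$$\|(I-P)\Delta_1\|\le Cm\|G_0\|\le Cm(\rho+m).$$

For the third, write $\Delta_2-\Delta_1=-H_1\Delta_1-(H_2-H_1)G_1$. The Hessian $\nabla^2\phi_0$ is Lipschitz and depends only on $Px$. By (4),
$$\|H_2-H_1\|\le C(\|PG_0\|+\|PG_1\|+mN)\le C\|\Delta_1\|.$$
Combine this with $\|H_1-A\|\le CN$. ∎

### B. Proof of Theorem 1

Long steps have $\eta_t\ge\Lambda_t/2$, so $R_t\to\infty$. Since $a_{t+1}\ge a_t+\gamma\eta_t$, we have $a_t\asymp\|w_t\|\asymp R_t$ for large $t$. All times below are large, and $o(\cdot)$ refers to $t\to\infty$. Set
$$D_t=g_t-g_{t-1},\qquad N_t=\|G(v_t)\|+R_t^{-2},\qquad m_t=m(v_t),\qquad E_t=E(v_t).$$

Call $t$ *good* if steps $t-2$ and $t-1$ are short and both $\|v_t\|/a_t$ and $\|G(v_t)\|$ are below a small constant. At a good time, apply Lemma 3 with $x_0=v_{t-2}$. By Lemma 1(b) and the Lipschitz continuity of $G$, for $j=0,1,2$,
$$v_{t-2+j}=x_j+O(R_t^{-10}),\qquad g_{t-2+j}=\gamma u+G_j+O(R_t^{-10}).$$
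The errors can be absorbed because $N_t\ge R_t^{-2}$ and $\kappa_t\ge R_t^{-4}$. For some $\lambda P\preceq A_t\preceq P$, we obtain
$$N_t^2\le C\kappa_t,\tag{7}$$
$$\|(I-P)D_{t-1}\|\le C(m_t^2+N_t\kappa_t),\tag{8}$$
$$\|D_t-D_{t-1}+A_tD_{t-1}\|\le CN_t\kappa_t.\tag{9}$$

**Step 1: The effect of a long step.** Suppose step $t$ is long. Test (A) and Lemma 1(a) give
$$(1-\theta_t^2/2)\|g_t\|\le\langle g_t,w_t\rangle/\|w_t\|\le\gamma+o(1).$$
Hence $\|g_t-\gamma u\|^2\le\|g_t\|^2-\gamma^2=o(1)$. Using (A) again gives $\|v_t\|/a_t=o(1)$, and Lemma 1(b) then gives $N_t=o(1)$. So $t$ is good, and (7) yields
$$\|v_{t+1}-v_t\|\le\eta_tN_t\le C\Lambda_t.\tag{10}$$

Test (B) and (9) give $\|PD_{t-1}\|=o(\kappa_t)$. Adding (8) gives $\kappa_t\le Cm_t^2+R_t^{-4}+o(\kappa_t)$, so $\kappa_t\le C(m_t^2+R_t^{-4})$. If $m_t\le R_t^{-2}$, then $\eta_t\ge c\Lambda_tR_t^2\ge R_t^2$. Otherwise $\kappa_t\le Cm_t^2$. Every late long step therefore satisfies
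$$R_{t+1}\ge R_t^2\qquad\text{or}\qquad\eta_tm_t\ge c\Lambda_t.\tag{11}$$

By (10), both kinds of step satisfy $\|v_{t+1}-v_t\|^2\le C\Lambda_t\eta_t$. Summing (3) gives $\|v_t\|^2\le C\Lambda_tR_t$. At all large times, then,
$$\Big\|\frac{w_t}{\|w_t\|}-u\Big\|\le\frac{\|v_t\|}{a_t}\le C\sqrt{\frac{\Lambda_t}{R_t}},\qquad\|g_t-\gamma u-G(v_t)\|\le R_t^{-10}.\tag{12}$$
It remains to show that $\Lambda_t$ grows at least linearly.

**Step 2: Waiting for a long step.** We claim that, from any large time $s$, a long step occurs within $C(E_s+\Lambda_s)$ iterations. Since $E_s\le\|v_s\|+C=o(R_s)$, a run of short steps of this length keeps $R_t\le2R_s$. Along such a run, smoothness, (5) and (12) give
$$E_{t+1}\le E_t-c\min\{E_t,1\}^2+R_s^{-10}.$$
The last term is negligible while $E_t\ge1/\Lambda_s$. Thus $E_t$ falls by a constant per step while it exceeds $1$. After that, $1/E_t$ rises by a constant per step until it reaches $\Lambda_s$. So after $C(E_s+\Lambda_s)$ steps we have $E_t\le2/\Lambda_s$, and this persists for the rest of the run.

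From then on, (5) gives $N_t\le C\Lambda_s^{-1/2}=o(\theta_t)$. These times are good, and (A) holds by (12). If step $t$ is still short, (B) must fail.

Put $Y_t=\|PD_{t-1}\|$. The failure of (B) and (9) imply $\theta_t\kappa_t<Y_t+o(\theta_t\kappa_t)$, so $Y_t\ge\theta_t\kappa_t/2$. Projecting (9) onto $V_0$ now gives
$$Y_{t+1}\le(1-\lambda)Y_t+o(\theta_t\kappa_t)\le(1-\lambda/2)Y_t.$$
Since $\theta_tR_t^{-4}/2\le Y_t\le2$, this can continue for at most $C\Lambda_s$ steps. The claim follows, and in particular there are infinitely many long steps.

At a long step $t$, Lemma 2 gives $E_t\le C$, so $E_{t+1}\le C\Lambda_t$ by (10). Also $\eta_t\le\Lambda_tR_t^2$, so $\Lambda_{t+1}\le3\Lambda_t$. Hence the next long step occurs within $C\Lambda_t$ iterations.

**Step 3: A bounded number of long steps squares $R_t$.** Let $t_1<\dots<t_J$ be consecutive long steps, and write $R=R_{t_1}$ and $\Lambda=\Lambda_{t_1}$. Suppose $R_{t_J+1}<R^2$. We show that $J\le C$.

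In the window $t_1\le t\le t_J$ we have $\Lambda_t\le2\Lambda$ and $\sum_t\eta_t\le R^2$. By Step 2, the window contains at most $CJ\Lambda$ steps. Each of its long steps satisfies the second alternative in (11). By (4) and (12),
$$\langle\xi,v_{t_J+1}-v_{t_1}\rangle\ge\sum_t\eta_t(m_t-CR^{-10})\ge cJ\Lambda-1.\tag{13}$$

For an upper bound, compare with the point
$$x=v^*+(I-P)v_{t_1}+3\Lambda\xi.$$
Lemma 2 gives $\|v^*-Pv_{t_1}\|\le C$, so $\|x-v_{t_1}\|\le C\Lambda$. Since $Px=v^*$ and $h(v_{t_1})\le1$,
$$E(x)=\psi(x)\le h(x)\le Ce^{-3\Lambda}h(v_{t_1})\le CR^{-3}.$$
Convexity gives $\langle G(v_t),v_t-x\rangle\le\phi(x)-\phi(v_t)\le CR^{-3}$. Using (12) and $\|v_t-x\|\le CR^2$, we get
$$\|v_{t+1}-x\|^2\le\|v_t-x\|^2+C\eta_tR^{-3}+\|v_{t+1}-v_t\|^2.$$
The last term is at most $1$ for a short step and $C\Lambda^2$ for a long one. Summing gives $\|v_{t_J+1}-x\|^2\le CJ\Lambda^2$. Together with (13), this yields $cJ\Lambda-1\le C\sqrt J\,\Lambda$, so $J\le C$.

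**Step 4: Conclusion.** Start from a late long step $\tau_0$. Let $\tau_{k+1}$ be the first long step with $\Lambda_{\tau_{k+1}}\ge2\Lambda_{\tau_k}$. Steps 2 and 3 give $\tau_{k+1}-\tau_k\le C\Lambda_{\tau_k}$. For $\tau_k\le t<\tau_{k+1}$, summing the geometric series gives
$$t\le\tau_0+2C\Lambda_{\tau_k}\le\tau_0+2C\Lambda_t.$$
Thus $R_t\ge e^{c(t-\tau_0)}$, and (12) proves the directional bound. The margin bound follows because $\min_i\langle z_i,\cdot\rangle$ is $1$-Lipschitz. ∎

### C. Proof of Theorem 2

**(a)** Here $\phi=\phi_0$, and the map $x\mapsto x+G(x)$ is nonexpansive and fixes $v^*$. All constants below are independent of $K$.

First consider the run with $\eta_t\equiv1$. It has $a_t\ge\gamma t-C$ and, by (3), $\|v_t\|^2\le C(1+t)$. The errors in Lemma 1(b) are therefore summable, and $\|v_t-v^*\|\le B$ for some constant $B$. Our schedule has the same iterates up to time $K$.

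We show by induction that $\|v_t-v^*\|\le B+1$ for all $t$. While this holds, a short step at a time $t\ge K/2$ satisfies
$$\|v_{t+1}-v^*\|\le\|v_t-v^*\|+Ce^{-ct},\qquad\|Pv_{t+1}-v^*\|\le(1-c)\|Pv_t-v^*\|+Ce^{-ct}.$$
A long step at time $t$ is preceded by at least $t/2-1$ short steps. Hence $\|G(v_t)\|\le\|Pv_t-v^*\|\le Ce^{-ct}$. For large $K$, that step moves $v$ by at most $Ce^{t/K-ct}\le Ce^{-ct/2}$.

The total increase of $\|v_t-v^*\|$ after time $K$ is thus at most $\sum_{t\ge K}Ce^{-ct/2}\le1$, which closes the induction. For $t>K$, the most recent long step gives $a_t\ge\gamma e^{t/(2K)}$. The error is at most $\|v_t\|/a_t$, as claimed.

**(b)** Here $u=(1,0)$ and $\gamma=\frac12$. Treat $v$ as a scalar and set $y_t=rv_t-\frac12\log2$. Then
$$v_{t+1}=v_t-\eta_tr\tanh y_t,\qquad\gamma-\operatorname{mar}(w_t)\ge\frac{r|v_t|}{\sum_{s<t}\eta_s}.$$

Suppose $(\eta_t)$ is bounded. If $v_t\to0$, its increments eventually exceed $\eta_tr/4$, contradicting $\sum_t\eta_t=\infty$. So $\limsup|v_t|>0$, and the claim follows.

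Otherwise $\eta_t$ increases to infinity. Each $y_t$ is a real-analytic function of $r$ that is nonzero at $r=0$. Outside a countable set of $r$, therefore, no $y_t$ vanishes. Once $\eta_tr^2\ge4$, the bound $|y_t|\le1$ implies $|y_{t+1}|\ge2|y_t|$. So $|y_t|>1$ infinitely often. At these times $\max\{|v_t|,|v_{t+1}|\}\ge r\eta_t/4$, while $\sum_{s\le t}\eta_s\le(t+1)\eta_t$. The margin error at time $t$ or $t+1$ is then at least $r^2/(4(t+1))$. ∎

### D. Proof of Theorem 3

Write $x=w/\|w\|$ and $\beta=\|w\|^\nu$. We work in a small fixed neighborhood of $u$ on the sphere. Until the last paragraph, constants are independent of $K$, $k$, $\varepsilon_0$ and $w_0$. The notation $o(\cdot)$ refers to $\varepsilon_0\to0$ with $K$ fixed, uniformly in $k$.

**Local coordinates.** Let $\Pi$ project $\mathbb R^S$ onto $\mathbf 1^\perp$, and set $y(x)=\Pi(f_i(x))_{i\in S}$. Let $B(x)$ have as columns the gradients of the $f_i$, $i\in S$, along the sphere. Euler's identity gives $\langle\nabla f_i(u),u\rangle=\nu\gamma$ for $i\in S$. By linear independence, $B$ is therefore injective on $\mathbf 1^\perp$. So $Q=\Pi B^\top B\Pi$ is uniformly positive definite there, and $\operatorname{dist}(x,\mathcal M)\le C\|y\|$.

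Let $q^\circ(x)$ minimize $\|B(x)q\|$ subject to $\sum_iq_i=1$. This is a $C^2$ function, and Definition 2 gives $q_i^\circ\ge c$. Define $\tau=Bq^\circ$ and Fletcher's multiplier function [21]
$$\Phi=\sum_{i\in S}q_i^\circ f_i.$$
Optimality of $q^\circ$ gives $\Pi B^\top\tau=0$. Since $\sum_iq_i^\circ=1$, the gradient of $\Phi$ along the sphere is $\tau+O(\|y\|)$.

On $\mathcal M$ we have $\Phi=F\le\gamma$ and $\tau=\operatorname{grad}_{\mathcal M}F$. There, Definition 2 and smoothness give $\mu(\gamma-F)\le\|\tau\|^2\le C(\gamma-F)$. Comparing $x$ with its nearest point on $\mathcal M$ yields
$$\mu(\gamma-\Phi)-C\|y\|\le\|\tau\|^2\le C(\gamma-\Phi)+C'\|y\|.\tag{14}$$

Let $\sigma(Y)_i=e^{-Y_i}/\sum_{j\in S}e^{-Y_j}$ and $\delta=\sigma(\beta y)-q^\circ$. As in Lemma 1(b), the normalized loss weights equal $\sigma(\beta y)$ up to $O(e^{-c\beta})$. The corresponding combination of the $\nabla f_i(x)$ has radial component $\asymp1$ and tangential component $b=\tau+B\delta+O(e^{-c\beta})$.

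A step of relative size $\alpha\le1$ thus maps $x$ to $(x+\alpha'b)/\|x+\alpha'b\|$ with $\alpha'\asymp\alpha$. It multiplies $\beta$ by a factor in $[1+c\alpha,1+C\alpha]$. Taylor expansion gives
$$y_+=y+\alpha'Q\delta+O(\alpha^2\|b\|^2+\alpha e^{-c\beta}),\tag{15}$$
$$\Phi_+\ge\Phi+\alpha'\|\tau\|^2-C\alpha\big(\|y\|+\alpha\|b\|^2+e^{-c\beta}\big).\tag{16}$$

We prove by induction that cycle $k$ starts with
$$\|y\|\le\varepsilon^{3/2},\qquad\gamma-\Phi\le\varepsilon^2,\qquad\beta\ge\varepsilon^{-3},\qquad\text{where }\varepsilon=\varepsilon_k.\tag{17}$$
This holds for $k=0$. The relative sizes in Phases 1 and 2 sum to at most $3K\varepsilon^{3/2}$. During these phases, therefore, $Q$ and $\beta/\beta_k$ change by $o(1)$.

**Phase 1.** Let $Q_0$ be the initial value of $Q$, and set $\|y\|_*^2=y^\top Q_0^{-1}y$. The entropy bound and $q_i^\circ\ge c$ give
$$\langle y,\delta\rangle\le\min_iy_i+\frac{\log n}{\beta}-\langle q^\circ,y\rangle\le-c\|y\|+C\alpha.$$
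By (15), $y_+=y+\alpha'Q_0\delta+o(\alpha)$. Hence $\|y_+\|_*^2\le\|y\|_*^2-c\alpha\|y\|_*+C\alpha^2$. For a large constant $C_1$, this implies
$$\|y_+\|_*\le\max\{\|y\|_*-c\alpha,\ C_1\alpha\}.$$
For large $K$, each group of $K$ steps therefore turns $\|y\|_*\le2C_1\alpha$ into $\|y\|_*\le C_1\alpha$. By (17), the first group starts within the former bound. Thus $\|y\|\le C\varepsilon^{3/2}$ throughout the phase, and $\beta\|y\|\le C$ at its end.

**Phase 2.** Let $Q_1$ and $q^1$ be the values of $Q$ and $q^\circ$ at the start of this phase. They change by $O(K\varepsilon^3\log(1/\varepsilon))\le\varepsilon^2$ during it. On $\mathbf 1^\perp$ define
$$U(Y)=\log\sum_{i\in S}e^{-Y_i}+\langle q^1,Y\rangle.$$
This function is smooth and strongly convex on bounded sets. Its gradient is $q^1-\sigma(Y)$, and its minimizer $Y^*$ has norm at most $C$. By (15), the vector $Y=\beta y$ obeys
$$Y_+=Y-\alpha'\beta\,Q_1\nabla U(Y)+O\big(\varepsilon^2(1+\|Y\|)\big),\qquad\alpha'\beta\asymp1/K.$$
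For large $K$, on a fixed ball around $Y^*$, each step contracts $Y-Y^*$ by $1-c/K$ in the $Q_1^{-1}$ norm, up to an error $O(\varepsilon^2)$. Hence $Y$ stays in such a ball and ends within $C\varepsilon^{cK}+CK\varepsilon^2$ of $Y^*$. At the end of the phase,
$$\|\delta\|\le CK\varepsilon^2,\qquad\|y\|\le C\varepsilon^3.$$
By (16), each step of Phases 1 and 2 lowers $\Phi$ by at most $C\alpha\varepsilon^{3/2}$. So at this point $\gamma-\Phi\le\varepsilon^2+CK\varepsilon^3$.

**Phase 3.** By (14), $\|\tau\|\le C\varepsilon$. Also $\|b\|^2\le2\|\tau\|^2+o(\varepsilon^3)$. With $\alpha=1/K$ and $K$ large, (16) gives $\Phi_+\ge\Phi+(c/K)\|\tau\|^2-C\varepsilon^3$. Applying (14) again,
$$\gamma-\Phi_+\le(1-c/K)\varepsilon^2+CK\varepsilon^3\le\varepsilon_{k+1}^2.$$
By (15), $\|y_+\|\le C\varepsilon^2\le\varepsilon_{k+1}^{3/2}$. Finally, $\beta_+\ge(1+c/K)\varepsilon^{-3}\ge\varepsilon_{k+1}^{-3}$. This proves (17) for $k+1$.

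**Conclusion.** During cycle $k$, the direction $x$ travels at most $C\varepsilon_k$. Its total path length is at most $CK^2\varepsilon_0$, so it never leaves the chosen neighborhood. It converges to some $u'$, and $\|x-u'\|\le CK^2\varepsilon_k$ during cycle $k$. By (17), $u'\in\mathcal M$ and $F(u')=\gamma$.

Each cycle multiplies $\beta$ by at most a constant. Cycle $k$ therefore has $O(k+1)$ steps, with a constant depending on $K$, $\varepsilon_0$ and $w_0$. So iteration $t$ lies in a cycle with $k+1\ge c\sqrt t$. The margin is Lipschitz near $u$, and the theorem follows. ∎

## IV. Conclusions

A suitable learning rate is enough to make the implicit bias of gradient descent converge exponentially fast on every separable dataset, and the same alternation of steps gives a stretched exponential rate near regular maximizers for homogeneous networks. Our bounds assume exact gradients and have data-dependent constants, and the network result is local. We leave open whether a schedule fixed in advance can be exponentially fast on degenerate data, whether the exponent $\sqrt t$ in Theorem 3 can be improved, and what happens at maximizers where the network is not differentiable.
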